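# Variable Selection with Rank-Matched Spatial Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial lag can be built by matching observations of equal rank in different locations. All candidate regressors are then monotone in one ordering. We determine how large spillovers must be for selection in such a design, for one location with $n$ observations, $p\to\infty$ candidate neighbors, at most $q$ true neighbors and Gaussian errors of known variance $\sigma^2$.

Suppose first that the regressors are sorted independent samples from a known log-concave law. For $q\le\sqrt p$ and $q\log p\le n^{1/10}$, we find the minimax threshold for sign consistency up to constants and attain it by a filtered LASSO. For the standard normal law with $p=(\log n)^{\gamma}$, $q=(\log n)^\theta$ and $\theta<\min(1,\gamma)$, the threshold is exactly $\sigma(\sqrt{2\gamma}+\sqrt{2\theta})/\sqrt{1-\theta}$. Over all monotone designs with bounded fourth moments, the best minimax $\ell_1$ risk has order $\sigma(q\log p)^{3/2}/\sqrt n$, provided $q\le\sqrt p$ and $n\ge Cq\log p$.

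## 1 Introduction

A spatial Durbin model lets the outcome at one location depend on covariates at other locations. When the neighbors are unknown, finding them is a variable selection problem. Cai, Bhattacharjee, Calantone and Maiti (2019) developed a generalized moments LASSO (GMLASSO) for regressions with spatially autoregressive errors and used it in this way on the housing market of Aveiro.

Their data are not a panel, so a house in one location has no obvious counterpart in another. They therefore compute the rank of the house in its own location. Its regressor from location $j$ is the empirical quantile of log living space in $j$ at that rank. We call these regressors *rank-matched lags*. The theory for the GMLASSO assumes eigenvalue, compatibility and irrepresentable conditions, which were not examined for this design. We ask how much any method can learn about the neighbors from rank-matched lags.

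We give two answers, both for Gaussian errors. The first concerns equally large, independent samples whose distributions share a log-concave shape, as when living space is lognormal everywhere. Only sampling fluctuations then distinguish the columns. In the normal case the effective sample size is $\log\log n$. For a fixed number of spillovers of size $b$, selection is possible among $(\log n)^\gamma$ candidates if $\gamma<b^2/(2\sigma^2)$ and impossible if $\gamma>b^2/(2\sigma^2)$.

The second answer allows the distributions to differ arbitrarily, subject to a fourth moment bound. For $q\le\sqrt p$, even the most favorable choice requires $b^2$ of order $\sigma^2q\log^3p/n$, compared with $\sigma^2\log p/n$ for orthogonal regressors.

Section 2 reviews related work, and Section 3 defines the model and the estimator. Section 4 treats fixed $p$, and Section 5 contains the main results, for growing $p$ and $q$. Section 6 concludes. All proofs are in the Appendix.

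## 2 Literature

Our sign consistency argument starts from the optimality conditions used by Zhao and Yu (2006) and Wainwright (2009). Cai et al. (2019) and Nobari and Gibberd (2024) extend LASSO theory to autoregressive errors, for well conditioned designs. The boundary $\sqrt{2\log p}+\sqrt{2\log q}$ is known for orthogonal and independent Gaussian designs (Genovese et al., 2012; Butucea et al., 2018). Filtering a badly conditioned design before applying the LASSO is also an established idea (Jia and Rohe, 2015; Ćevid et al., 2020). Our filter has the ridge form that appears in Chernozhukov et al. (2017).

The fluctuations of one sorted sample are well understood. The integral $J$ below is the functional $J_2$ of Bobkov and Ledoux (2019). They obtained the order of the expected squared Wasserstein distance between a log-concave law and its empirical measure, which is $\log\log n/n$ in the normal case. Berthet and Fort (2020) found the normal constant. Theorem 1 is a short step from this work, and our Gaussian approximation follows the method of Csörgő and Révész (1978). Theorems 2 and 3 need more, because a growing number of sorted samples interfere with one another. To our knowledge, selection thresholds for these designs have not been obtained before.

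Regression on quantile functions also underlies distributional synthetic controls (Gunsilius, 2023). The rate for the weights in Zhang, Zhang and Zhang (2024) assumes a Gram matrix with eigenvalues bounded away from zero, which excludes a common shape.

For Theorem 4 we borrow the entropy method of Yang and Barron (1999), the expander matrices of Berinde et al. (2008), and the median sketch of Cormode and Muthukrishnan (2005). That correlated designs call for smaller penalties was shown for prediction by van de Geer and Lederer (2013) and Dalalyan et al. (2017). What Theorem 4 adds is matching upper and lower bounds for estimation and selection over monotone designs.

## 3 Rank-matched lags and a filtered LASSO estimator

Fix an index location and order its $n$ houses by rank. Let $X_{kj}$ be the empirical quantile in location $j$ at the rank of house $k$. Every column $X_j$ of the $n\times p$ matrix $X$ is nondecreasing. We study

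$$Y=\alpha\mathbf 1+X\beta+\sigma\varepsilon. \tag{3.1}$$

As in Cai et al. (2019), the matched values are the true regressors. We omit their control variables, which amounts to treating those coefficients as known.

**Assumption 1.** $\varepsilon\sim N(0,I_n)$ is independent of $X$, and $\sigma$ is known.

This covers Gaussian autoregressive errors $u=\rho Mu+\varepsilon$ with the weights used for Aveiro. There, the weight between two distinct houses depends only on their locations. If $\omega$ is the weight within the index location, then $(Mu)_k=c-\omega u_k$ with $c$ common to all its houses. Hence $(1+\rho\omega)u_k=\rho c+\varepsilon_k$. Deviations from the location mean are therefore those of IID errors, and the mean is absorbed by the free intercept. All our estimators use only these deviations.

Let $\mathcal B(q,b)$ contain the vectors with at most $q$ nonzero entries, each of absolute value at least $b$. Write $=_s$ for equality of sign vectors, and put

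$$\pi_n(b)=\sup_{\hat\beta}\ \inf_{\alpha\in\mathbb R,\ \beta\in\mathcal B(q,b)}\mathbb P(\hat\beta=_s\beta).$$

The probability is over both $X$ and $\varepsilon$. An estimator is *sign consistent on* $\mathcal B(q,b)$ if its own infimum tends to one.

**Assumption 2.** The columns of $X$ are independent. Each is a sorted IID sample of size $n$ from a fixed, known law $G$ with log-concave density $f$.

This describes equally large locations matched at ranks $k/n$. Differences in mean are absorbed by $\alpha$, and known differences in scale by the units of $\beta_j$. The shape enters through

$$h=(G^{-1}\circ\Lambda)',\qquad \Lambda(t)=(1+e^{-t})^{-1}.$$

Thus $h(t)=u(1-u)/f(G^{-1}(u))$ at $u=\Lambda(t)$. For the logistic law $h=1$. For the standard normal law, Mills' ratio gives $h(t)^2\sim1/(2|t|)$ as $|t|\to\infty$.

**Assumption 3.** As $n\to\infty$, we have $p\to\infty$, $1\le q\le p$ and $q\log p\le n^{1/10}$.

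To define the estimator, let $\bar k=n+1-k$, $k_*=\min(k,\bar k)$, $t_k=\log(k/\bar k)$, $h_k=h(t_k)$ and $m_k=G^{-1}(k/(n+1))$. Let $A$ be the $n\times(n+1)$ matrix given by

$$(Az)_k=h_k\Big(\frac1k\sum_{i\le k}z_i-\frac1{\bar k}\sum_{i>k}z_i\Big).$$

Away from its ends, a column of $X$ is approximately $N(m,AA')$.

Put $K=\{k:k_*\ge(q\log(np))^4\}$. Let $P$ be the orthogonal projection onto the vectors supported on $K$ that are orthogonal to $\mathbf 1$ and $m$. Define

$$F=(I+\tau PAA'P)^{-1/2}P,\qquad w=\|FA\|_F^2 .$$

Given a small constant $\eta>0$, choose $\tau$ so that $\tau w=\eta^{-4}q\log p$. The *filtered LASSO* is

$$\hat\beta=\arg\min_\beta\ \|F(Y-X\beta)\|^2+2\lambda\|\beta\|_1,\qquad \lambda=(1+\eta)\sigma\sqrt{2w\log p}. \tag{3.2}$$

It has the form of the GMLASSO, but its filter is determined by the dependence that sorting creates in the regressors. It uses $q$ and does not use $b$.

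## 4 Asymptotic properties for fixed $p$

Define

$$v_n=\int_{-\log n}^{\log n}h(t)^2\,dt,\qquad J=\int_{-\infty}^\infty h(t)^2\,dt .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $p\ge2$ and $\sigma$ fixed.*

*(a) If $J=\infty$, the least squares estimator with intercept satisfies*
$$\sqrt{v_n}\,(\hat\beta_{LS}-\beta)\to_D N\big(0,\sigma^2(I-\mathbf 1\mathbf 1'/p)\big).$$
*No estimator has error $o_p(v_n^{-1/2})$ uniformly in $\beta$.*

*(b) If $J<\infty$ and $b\neq0$, no estimator is consistent, or sign consistent, at both $(b,0,\dots,0)'$ and $(0,b,0,\dots,0)'$.*

In case (a), thresholding at $v_n^{-1/4}$ gives sign consistency for each fixed $\beta$. For the standard normal law $v_n\sim\log\log n$. This law is the borderline case. If $f(x)\propto e^{-|x|^a}$ with $a\ge1$, then $h(t)\asymp(1+|t|)^{1/a-1}$, so consistency is possible exactly when $a\le2$.

## 5 Asymptotics for large $p$ and $q$

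### 5.1 Sign consistency under a common shape

Put

$$\Psi_n(\tau)=\int_{-\log n}^{\log n}\min\{\tau h(t)^2,\sqrt\tau\,h(t)\}\,dt .$$

Let $\tau_n$ be the unique solution of $\Psi_n(\tau_n)=q\log p$, and let $b_n=\sigma\sqrt{\tau_n/q}$.

**Proposition 1.** *Let Assumptions 1–3 hold. Fix $\eta\le\eta_0$, where $\eta_0>0$ is an absolute constant. For large $n$, the value $\tau$ used in (3.2) exists and satisfies $\tau\le C\tau_n$, with $C$ depending on $G$ and $\eta$. The filtered LASSO is sign consistent on $\mathcal B(q,b)$ whenever*
$$b\sqrt w\ge(1+3\eta)\,\sigma\big(\sqrt{2\log p}+\sqrt{2\log q}\big).$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $q\le\sqrt p$, and take $\eta=\eta_0$. There is a constant $C$, depending only on $G$, with the following properties.*

*(a) If $b\ge Cb_n$, the filtered LASSO is sign consistent on $\mathcal B(q,b)$.*

*(b) If $b\le b_n$, then $\pi_n(b)\le Cb/b_n+o(1)$.*

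*The threshold has the following orders.*

| Law $G$ | Order of $b_n^2/\sigma^2$ |
|---|---|
| Bounded support | $q\log^2p$ |
| Normal | $\log p\,\big/\log\big(1+\frac{\log n}{q\log p}\big)$ |
| Logistic | $\frac{\log p}{\log n}\big(1+\frac{q\log p}{\log n}\big)$ |

With bounded support, the order of the threshold does not depend on $n$ at all. For the normal law, coefficients of constant size are critical when $p$ is a power of $\log n$. In that range we can find the exact constant.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $G$ standard normal, and fix $b$ and $\sigma$. Suppose that $p=(\log n)^{\gamma+o(1)}$ and $q=(\log n)^{\theta+o(1)}$, where $0\le\theta<\gamma<\infty$. Put*
$$b^*=\sigma\,\frac{\sqrt{2\gamma}+\sqrt{2\theta}}{\sqrt{1-\theta}}\quad\text{if }\theta<1,\qquad b^*=\infty\quad\text{if }\theta\ge1 .$$

*(a) If $b>b^*$, the filtered LASSO with sufficiently small fixed $\eta$ is sign consistent on $\mathcal B(q,b)$.*

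*(b) If $b<b^*$, then $\pi_n(b)\to0$.*

The factor $1-\theta$ has no counterpart in orthogonal designs. The proof shows that $q$ columns can nearly reproduce another column on the rows with $|t_k|\le q^{1-o(1)}$. The information that survives lies in the far tails, and it is a fraction $1-\theta$ of $\log\log n$.

### 5.2 Parameter and sign consistency for arbitrary shapes

We now drop Assumptions 2 and 3. Let $\mathcal X$ be the set of $n\times p$ matrices with nondecreasing columns and $n^{-1}\sum_kX_{kj}^4\le1$ for every $j$. After normalization, $\mathcal X$ contains every rank-matched design, whatever the sample sizes and distributions. Conversely, each of its members arises from rank matching.

Let $X^c$ denote $X$ with centered columns. For $|S|=q$, the compatibility constant is

$$\phi^2(X,S)=\inf\Big\{\frac{q\,\|X^c\delta\|^2}{n\,\|\delta_S\|_1^2}:\ \delta\ne0,\ \|\delta_{S^c}\|_1\le3\|\delta_S\|_1\Big\}.$$

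**Theorem 4.** *Let Assumption 1 hold, with $1\le q\le\sqrt p$, $p\ge C_0$ and $n\ge C_0q\log p$. Here $C_0$ and all constants below are absolute.*

*(a) The best compatibility constant satisfies*
$$\sup_{X\in\mathcal X}\ \min_{|S|=q}\phi^2(X,S)\asymp\frac1{q\log^2p}.$$

*(b) The best minimax risk satisfies*
$$\inf_{X\in\mathcal X}\ \inf_{\hat\beta}\ \sup_{\alpha,\ \|\beta\|_0\le q}\mathbb E\|\hat\beta-\beta\|_1\asymp\frac{\sigma(q\log p)^{3/2}}{\sqrt n}.$$
*On a suitable design, the LASSO applied to centered data attains this order.*

*(c) If $b^2\le c\sigma^2q\log^3p/n$, then $\pi_n(b)\le1/2$ for every law of $X$ on $\mathcal X$. If $b^2\ge C\sigma^2q\log^3p/n$, then $\pi_n(b)\ge1-2/p$ for some law on $\mathcal X$.*

Cai et al. (2019) obtain $\ell_1$ consistency when $q^2\log p=o(n)$, treating the compatibility constant as fixed. By (a), no design in $\mathcal X$ has a fixed constant for all supports as $p\to\infty$. By (b), the maximal $\ell_1$ risk can vanish for fixed $\sigma$ only if $q\log p=o(n^{1/3})$.

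The usual bound, of order $\sigma q\sqrt{\log p/n}\,/\phi^2$, misses the rate in (b) by a factor $\sqrt q\log p$ even on the best design. The penalty in our proof is smaller than the usual one by the same factor.

## 6 Conclusion

Rank matching limits variable selection for every estimator. The limit is polynomial in $q\log p$ for the best designs. It is far more severe when the locations share a log-concave shape.

The Aveiro data have about 176 houses per location and 70 candidate neighbors. Our common-shape results are asymptotic and assume equal sample sizes, and we have not reanalyzed those data. They suggest checking how much the standardized quantile functions differ before interpreting selected links.

Open problems include unknown $G$ and $q$, the exact constant for exponential tails, and whether one deterministic design attains the bound in Theorem 4(c) for all supports.

## Appendix: Proofs

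Write $T=\log n$, $\ell=\log\log n$, $L=\log(np)$ and $N=q\log p$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and "whp" means with probability tending to one. In A.1–A.4, constants may depend on $G$ and on other fixed parameters unless called absolute.

### A.1 Two lemmas on sorted samples

For log-concave $f$, the function $f\circ G^{-1}$ is positive and concave on $(0,1)$ (see Bobkov and Ledoux, 2019). Hence $h/\Lambda$ is nonincreasing and $h/(1-\Lambda)$ is nondecreasing, so

$$\frac{h(t')}{h(t)}\le\max\Big\{\frac{\Lambda(t')}{\Lambda(t)},\frac{1-\Lambda(t')}{1-\Lambda(t)}\Big\}\le e^{|t'-t|}. \tag{A.1}$$

Thus $|h'|\le h$ almost everywhere, and $h(t')\le2h(t)$ when $t$ lies between $0$ and $t'$. In particular, $h$ is bounded and Lipschitz.

**Lemma 1.** *Let Assumption 2 hold.*

*(a) A column can be written $x=m+A(e-\mathbf 1)+r$, where $e$ has IID standard exponential entries and $\mathbb Er_k^2\le Ch_k^2/k_*^2$.*

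*(b) There is a coupling with $z_j\sim N(0,I_{n+1})$, the pairs $(X_j,z_j)$ being independent of each other and of $\varepsilon$, such that $\xi_j=X_j-m-Az_j$ satisfies $\max_j\|(\xi_j)_K\|\le C/(q^2L)$ whp.*

*(c) If $G$ is standard normal, $q\le p$ and $\log p=O(\ell)$, then also $\max_j\|\xi_j\|\le C\ell/\sqrt T$ whp.*

*Proof.* (a) Let $s_k=e_1+\dots+e_k$ and $\bar s_k=s_{n+1}-s_k$. The ratios $s_k/s_{n+1}$ are distributed as uniform order statistics. We may therefore take

$$x_k=G^{-1}(\Lambda(t_k+y_k)),\qquad y_k=\log(s_k/k)-\log(\bar s_k/\bar k).$$

Let $W_k$ be the middle term of (A.1) at $t=t_k$ and $t'=t_k+y_k$. Put $\chi(s)=s-1-\log s$, so that $0\le\chi(s)\le(s-1)\log s$. Taylor's theorem gives

$$|r_k|\le h_k\big\{\tfrac12W_ky_k^2+\chi(s_k/k)+\chi(\bar s_k/\bar k)\big\}. \tag{A.2}$$

Beta moments give $\mathbb EW_k^4\le48$. Gamma moments give $\mathbb E|s_k/k-1|^8+\mathbb E|\log(s_k/k)|^8\le Ck^{-4}$, and likewise for $\bar s_k$. The Cauchy–Schwarz inequality proves (a).

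(b) Komlós, Major and Tusnády (1976) provide a coupling with

$$\mathbb P\Big(\max_{k\le n+1}\Big|\sum_{i\le k}(e_i-1-z_i)\Big|>C\log n+x\Big)\le Ce^{-cx}.$$

Apply it independently to each column. Whp, $|(A(e-\mathbf 1-z))_k|\le CL/k_*$ for all rows and columns.

By Bernstein's inequality, whp $|s_k/k-1|$ and $|\bar s_k/\bar k-1|$ are at most $C\sqrt{L/k_*}=o(1)$ for all $k\in K$ and all columns. Then (A.2) gives $|r_k|\le CL/k_*$. Finally, $\sum_{k\in K}k_*^{-2}\le C(qL)^{-4}$.

(c) There are $T^{O(1)}$ pairs $(j,k)$ with $k\notin K$. The Chernoff bound gives $|\log(s_k/k)|\le C(\sqrt{x/k}+x/k)$ with probability at least $1-2e^{-x}$. So whp, for all these pairs, $|y_k|$ and $|(Az_j)_k|/h_k$ are at most $C(\sqrt{\ell/k_*}+\ell/k_*)$. The squares of these bounds sum over $k\notin K$ to $O(\ell^2)$. Also $|t_k|\ge T-C\ell$, so $h^2\le C/T$ between $t_k$ and $t_k+y_k$. These rows therefore contribute $O(\ell^2/T)$ to $\|\xi_j\|^2$. ∎

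For a matrix $B$ with singular values $\mu_i$, define

$$\mathrm{df}_\tau(B)=\sum_i\frac{\tau\mu_i^2}{1+\tau\mu_i^2}.$$

Multiplying $B$ on either side by a contraction cannot increase this quantity. Let $A^{[a]}$ consist of the rows of $A$ with $|t_k|\ge a$.

**Lemma 2.** *Let Assumption 2 hold.*

*(a) The rows of $A$ satisfy $\|A_k\|^2=h_k^2(1/k+1/\bar k)$, and the cosine between $A_k$ and $A_l$ is $e^{-|t_k-t_l|/2}$. Uniformly in $0\le a\le T$,*
$$\|A^{[a]}\|_F^2=\int_{a\le|t|\le T}h^2+O(1),\qquad \|A^{[a]}\|\le4\sup_{|t|\ge a}h(t).$$

*(b) Under Assumption 3, the submatrix $A_K$ of rows in $K$ satisfies $\mathrm{df}_\tau(A_K)\ge c\Psi_n(\tau)$ for large $n$ and all $\tau\le n^{1/4}$.*

*(c) For $n\ge3$ and $\tau>0$, $\log\det(I+\tau\operatorname{Cov}X_1)\le C\Psi_n(\tau)$.*

*Proof.* (a) For $k\le l$, direct multiplication gives $\langle A_k,A_l\rangle=h_kh_l(n+1)/(\bar k\,l)$. This yields the norms and cosines. Since $t_{k+1}-t_k=1/k+1/\bar k+O(k_*^{-2})$ and $h^2$ is bounded and Lipschitz,

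$$\|A_k\|^2=\int_{t_k}^{t_{k+1}}h^2+O(k_*^{-2})\qquad(k<n).$$

Sum over $k$, using $t_1=-T$ and $t_n=T$. The operator bound follows from Hardy's inequality, applied to each of the two averages defining $A$.

(b) Consider a block $\{R<i\le2R\}$, where $R$ is a power of two in $[\sqrt n,n/4]$. For large $n$ it lies in $K$, and $h_k\asymp h_R$ on it by (A.1). Choose a power of two $D\asymp\max(1,\sqrt\tau h_R)$. For large $n$ we have $D\le R/2$. Cut the block into $D$ equal cells.

For each cell, let $\psi$ be the unit vector supported on it that is constant on its first half and takes the opposite value on its second half. The entries of $\psi$ sum to zero, so

$$(A\psi)_k=h_k(1/k+1/\bar k)\sum_{i\le k}\psi_i .$$

Thus $A\psi$ is supported in the cell, and $\|A\psi\|^2\asymp h_R^2/D^2$.

Use all these blocks and their mirror images at the upper end. The vectors $\psi$ are orthonormal and have orthogonal images. Hence each block contributes at least

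$$cD\cdot\tau h_R^2/D^2\asymp\min(\tau h_R^2,\sqrt\tau h_R)$$

to a lower bound for $\mathrm{df}_\tau(A_K)$. Every point of $[-T/2,T/2]$ is within a bounded distance of some $\pm t_R$. By (A.1), the total is at least a constant times $\int_{-T/2}^{T/2}\min(\tau h^2,\sqrt\tau h)$. This integral is at least $\Psi_n(\tau)/8$, because $h(2t)\le2h(t)$.

(c) Partition each half of the rows into blocks $\{R\le k_*<2R\}$, $R=1,2,4,\dots$. By Fischer's inequality, it suffices to bound the log determinant on each block and add. Within a block, $h_k$ is comparable to its value $\bar h$ at $k_*=R$. Part (a), (A.1) and Lemma 1(a) give

$$\operatorname{Var}x_k\le C\bar h^2/R,\qquad \operatorname{Var}(x_k-x_l)\le C\bar h^2|k-l|/R^2 .$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the block covariance. The first bound gives $\sum_i\nu_i\le C\bar h^2$.

Cut the block into at most $D$ runs of length at most $\lceil R/D\rceil$, and replace each centered coordinate by the first one in its run. This approximation lies in a space of dimension at most $D$ and has mean squared error at most $C\bar h^2/D$. Hence $\sum_{i>D}\nu_i\le C\bar h^2/D$ for every $D\ge1$, and so $\nu_i\le C\bar h^2/i^2$. Therefore

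$$\sum_i\log(1+\tau\nu_i)\le C\min(\tau\bar h^2,\sqrt\tau\,\bar h).$$

On each side, the points $t_k$ with $k_*=1,2,4,\dots$ are at least $\log2$ apart. By (A.1), the sum over blocks is at most $C\Psi_n(\tau)$. ∎

### A.2 Proof of Theorem 1

Suppose $v_n\to\infty$, and let $U=X-m\mathbf 1'$. By Lemma 2(a), $\|A\|=O(1)$ and $\|A\|_F^2=v_n+O(1)$. Inner products of the linear terms $A(e-\mathbf 1)$, within or between columns, have variance $O(\|A'A\|_F^2)=O(v_n)$. The remainders have $\mathbb E\|r\|^2=O(1)$. Hence $U'U/v_n\to_pI$.

The projection of each column of $U$ on $\operatorname{span}(\mathbf 1,m)$ is $O_p(1)$. The centered Gram matrix therefore equals $H+cc'$, where

$$H/v_n\to_pI,\qquad c=\mu\mathbf 1+O_p(1),$$

and $\mu$ is the norm of $m$ after centering. We have $\mu^2\gtrsim n$, whereas $v_n=O(\log n)$. The Sherman–Morrison formula gives $v_n(H+cc')^{-1}\to_pI-\mathbf 1\mathbf 1'/p$. Conditional normality of least squares now gives the limit law.

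Whatever the value of $J$, adding $s(1,-1,0,\dots,0)'$ to $\beta$ changes the law of $(X,Y)$ by the Kullback–Leibler divergence

$$s^2\sigma^{-2}\operatorname{tr}\operatorname{Cov}X_1\le Cs^2v_n .$$

Laws at bounded divergence cannot be tested with vanishing errors. Take $s=v_n^{-1/2}$ for (a), and $s=b$ for (b). ∎

### A.3 Proofs of Proposition 1 and Theorem 2

We use the elementary bounds

$$\Psi_n(\tau)\ge c\min(\tau,\sqrt\tau),\qquad \Psi_n(a\tau)\ge\sqrt a\,\Psi_n(\tau)\quad(a\ge1). \tag{A.3}$$

*Proof of Proposition 1.* Put $B=FA$. Then $\|B\|^2\le1/\tau$. By interlacing of singular values,

$$\tau w=\mathrm{df}_\tau(PA)\ge\mathrm{df}_\tau(A_K)-2. \tag{A.4}$$

By (A.3), $\tau_n\le CN^2\le Cn^{1/5}$. For a fixed $a\ge1$, Lemma 2(b) then gives $\mathrm{df}_{a\tau_n}(PA)\ge c\sqrt aN-2$. This exceeds $\eta^{-4}N$ when $a$ is large. By continuity and monotonicity, $\tau$ exists and $\tau\le C\tau_n$. Consequently

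$$w\ge cN/\tau_n\ge c/N,\qquad \|B\|^2\le\eta^4w/N. \tag{A.5}$$

Let $\tilde X=FX$. Since $Fm=0$, its columns are $Bz_j+F\xi_j$. Lemma 1(b) and (A.5) give $q\max_j\|F\xi_j\|^2=o(w)$ whp.

Fix $\beta$, with support $S$ and sign vector $\varsigma$ on $S$. In the rest of this proof, constants are absolute and probability bounds are uniform in $\beta$.

*Gram matrix.* Let $Z$ be a standard normal matrix with at most $q$ columns. The Hanson–Wright inequality and a net of the unit sphere give, with probability at least $1-2e^{-x}$,

$$\|Z'B'BZ-wI\|\le C\big(\|B\|\sqrt{w(q+x)}+\|B\|^2(q+x)\big).$$

Apply this with $x=2\log p$ to $S$ and to each single column. Whp, all eigenvalues of $\Gamma=\tilde X_S'\tilde X_S$ and all $\|\tilde X_j\|^2$ lie within $C\eta^2w$ of $w$.

*Irrepresentability.* For $j\le p$, put $S_j=S\setminus\{j\}$ and

$$a_j=\tilde X_{S_j}(\tilde X_{S_j}'\tilde X_{S_j})^{-1}\varsigma_{S_j},$$

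with $a_j=0$ if $S_j$ is empty or the inverse does not exist. This vector is independent of $z_j$, and whp $\max_j\|a_j\|^2\le2q/w$. Given such an $a_j$, the variable $a_j'Bz_j$ is centered normal with variance at most $2\eta^4/\log p$. Also $a_j'F\xi_j=o(1)$ uniformly whp. Thus whp

$$\max_j|a_j'\tilde X_j|\le C\eta^2. \tag{A.6}$$

For $j\in S$, the partitioned inverse formula gives $(\Gamma^{-1}\varsigma)_j=(\Gamma^{-1})_{jj}(\varsigma_j-a_j'\tilde X_j)$. Hence $\|\Gamma^{-1}\varsigma\|_\infty\le(1+C\eta^2)/w$.

*Optimality conditions.* Define a candidate solution by $\check\beta_{S^c}=0$ and

$$\check\beta_S=\beta_S+\Gamma^{-1}(\sigma\tilde X_S'F\varepsilon-\lambda\varsigma).$$

Since $\|F\|\le1$, a Gaussian union bound conditional on $X$, with failure probability at most $2p^{-\eta^2}$, gives

$$\|\check\beta-\beta\|_\infty\le(1+C\eta^2)\frac{\sigma}{\sqrt w}\big(\sqrt{2\log q}+(1+2\eta)\sqrt{2\log p}\big)<b$$

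for small $\eta$. So $\check\beta=_s\beta$.

Let $\Pi$ project orthogonally to the columns of $\tilde X_S$. For $j\notin S$,

$$\tilde X_j'F(Y-X\check\beta)=\sigma\tilde X_j'\Pi F\varepsilon+\lambda\,a_j'\tilde X_j .$$

The maximum of $p$ absolute standard normals is at most $\sqrt{2\log p}$ whp, whatever their dependence. By (A.6), all these quantities are whp bounded in absolute value by

$$(1+C\eta^2)\sigma\sqrt{2w\log p}+C\eta^2\lambda<\lambda .$$

The Karush–Kuhn–Tucker conditions hold, strictly off $S$, and $\Gamma$ is invertible. Hence $\check\beta$ is the unique solution of (3.2). ∎

*Proof of Theorem 2.* (a) By (A.5), $w\ge c\sigma^2\log p/b_n^2$. Apply Proposition 1.

(b) Take $\alpha=0$ and $\beta=b\mathbf 1_S$, with $S$ uniform among the sets of size $q$. Its entropy is at least $q\log(p/q)\ge N/2$. Also $\operatorname{Cov}(X\beta)=qb^2\operatorname{Cov}X_1$. The Gaussian maximum entropy bound, Lemma 2(c) and (A.3) bound the mutual information:

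$$I(S;Y\mid X)\le I(S,X;Y)\le\tfrac12\log\det\Big(I+\frac{qb^2}{\sigma^2}\operatorname{Cov}X_1\Big)\le C\frac b{b_n}N .$$

Fano's inequality gives $\pi_n(b)\le Cb/b_n+2\log2/N$.

It remains to verify the table. With bounded support, $\int h$ is the length of the support, so $\tau_n\asymp N^2$. For the logistic law, $\Psi_n(\tau)=2T\min(\tau,\sqrt\tau)$. For the normal law, $h(t)\asymp(1+|t|)^{-1/2}$ gives

$$\Psi_n(\tau)\asymp\tau\log\Big(1+\frac T{\max(1,\tau)}\Big)\quad(\tau\le T),\qquad \Psi_n(\tau)\asymp\sqrt{\tau T}\quad(\tau\ge T).$$

Hence $\tau_n\asymp N/\log(1+T/N)$. ∎

### A.4 Proof of Theorem 3

If $\theta<1$, $a\to\infty$ and $a=T^{\theta+o(1)}$, Lemma 2(a) gives

$$\|A^{[a]}\|_F^2=(1-\theta+o(1))\ell,\qquad \|A^{[a]}\|^2\le C/a. \tag{A.7}$$

Also $\|A\|_F^2\sim\ell$.

**(a)** Assumption 3 holds, and $\tau\le C\tau_n\le Cq\ell$. Let $A^*$ consist of the rows of $A^{[q\ell^2]}$ that lie in $K$. The omitted rows have $|t_k|\ge T-C\ell$, so they contribute $O(1)$ to the squared Frobenius norm. Moreover $\tau\|A^*\|^2\to0$. By (A.4),

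$$\tau w+2\ge\mathrm{df}_\tau(A^*)\ge(1-o(1))\,\tau\|A^*\|_F^2 .$$

Since $\tau w\to\infty$, we get $w\ge(1-\theta+o(1))\ell$. Proposition 1 applies once $(1+3\eta)b^*<b$.

**(b)** Decreasing $q$ shrinks the parameter set, and $b^*\to\infty$ as $\theta\uparrow1$. We may therefore assume $\theta<1$.

*Step 1: a prior.* Take $\alpha=0$. If $\theta>0$, put $q'=\lfloor q/4\rfloor$ and give the first $2q'$ coefficients independent $N(0,\kappa^2)$ priors. Call these the nuisance columns. Among the other columns choose a uniform set $S$ of size $q'$, with coefficients $b$ on $S$ and zero elsewhere. If $\theta=0$, use no nuisance columns and take $|S|=1$.

Let $Q$ project orthogonally to the nuisance columns. Given $X$ and $S$, the vectors $QY$ and $(I-Q)Y$ are independent. Let $\kappa\to\infty$ with $n$ fixed. The prior mass of $\mathcal B(q,b)$ tends to one, and the laws of $(I-Q)Y$ under different $S$ merge in total variation.

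Thus $\pi_n(b)$ is at most the Bayes probability of recovering $S$ from $(X,QY)$. The Bayes rule minimizes $\|Q(Y-bX\mathbf 1_S)\|^2$ over sets of the given size. It suffices to show that whp one exchange of indices improves on the true set.

*Step 2: the remaining information.* For this proof redefine $B=QA$ and $w=\|B\|_F^2$. We claim that

$$w=(1-\theta+o_p(1))\ell. \tag{A.8}$$

This is immediate if $\theta=0$, so let $\theta>0$. Since $I-Q$ has rank at most $q$, $w$ is at least the sum of the squared singular values of $A$ beyond the $q$th. Hence

$$w\ge\|A^{[q]}\|_F^2-q\|A^{[q]}\|^2,$$

and (A.7) gives the lower bound.

For the upper bound put $a=q/\ell^3$. Divide $[-a,a]$ into intervals of length at most $1/\ell$, using $O(a\ell)$ of them. From each interval containing some $t_k$, pick one such row $A_k$. Let $\Pi$ project onto the span of the chosen rows. Its rank is $D\le Cq/\ell^2$. The cosine formula in Lemma 2(a) gives

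$$\|A(I-\Pi)\|_F^2\le\|A^{[a]}\|_F^2+\|A\|_F^2/\ell=(1-\theta+o(1))\ell .$$

The differences $(X_{2i}-X_{2i-1})/\sqrt2$, $i\le q'$, form a matrix $AZ+\Xi$. Here $Z$ is standard normal, and $\|\Xi\|_F^2=O_p(q\ell^2/T)$ by Lemma 1(c). Since $Q(AZ+\Xi)=0$, we have $B=Q\{A-(AZ+\Xi)Z'\Pi/q'\}$. Therefore

$$\sqrt w\le\|A(I-\Pi)\|_F+\|A(I-ZZ'/q')\Pi\|_F+\|\Xi\|_F\|Z'\Pi\|_F/q' .$$

The second term has mean square $(D\|A\|_F^2+\|A\Pi\|_F^2)/q'=O(1/\ell)$. The third is $O_p(\sqrt{q/T})=o_p(1)$. This proves (A.8).

*Step 3: an improving exchange.* Splitting the rows of $A$ at $|t_k|=\ell$ gives

$$\|BB'\|_F\le\|A'A\|_F\le O(\log\ell)+\|A^{[\ell]}\|\,\|A\|_F=O(\log\ell).$$

Hence $\|B'\varepsilon\|^2=w+O_p(\log\ell)$ and $\|BB'\varepsilon\|=O_p(\log\ell)$. The unit vector $u=B'\varepsilon/\|B'\varepsilon\|$ therefore satisfies $\|Bu\|=o_p(1)$.

Condition on $S$, $\varepsilon$ and the nuisance columns. For the other columns write $z_j=\zeta_ju+z_j^\perp$. The $\zeta_j$ are IID standard normal and independent of the $z_j^\perp$. Let $i$ minimize $\zeta$ over $S$, and let $j$ maximize it over the inactive columns. Then

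$$\zeta_j-\zeta_i=\big(\sqrt{2\gamma}+\sqrt{2\theta}+o_p(1)\big)\sqrt\ell .$$

Put

$$\Delta=Q(X_j-X_i)=(\zeta_j-\zeta_i)Bu+B(z_j^\perp-z_i^\perp)+Q(\xi_j-\xi_i).$$

The middle term is conditionally centered normal with covariance at most $2BB'$. Its squared norm is thus at most $2w+O_p(\log\ell)$. The other two terms have norm $o_p(\sqrt\ell)$. So $\|\Delta\|^2\le2w+o_p(\ell)$.

Since $\varepsilon$ is independent of the design and the coupling, Lemma 1(c) gives $\max_l|\varepsilon'Q\xi_l|=O_p(\ell^{3/2}/\sqrt T)=o_p(1)$. Hence $\varepsilon'\Delta=\|B'\varepsilon\|(\zeta_j-\zeta_i)+o_p(1)$. Replacing $i$ by $j$ lowers the residual sum of squares by

$$2b\sigma\varepsilon'\Delta-b^2\|\Delta\|^2\ge2b(1-\theta)\,\ell\,\big(b^*-b+o_p(1)\big).$$

This is positive whp. ∎

### A.5 Proof of Theorem 4

Write $\|x\|_n=\|x\|/\sqrt n$.

*Entropy.* Let $\mathcal F$ be the convex set of admissible columns. Its logarithmic covering number in $\|\cdot\|_n$ at radius $\epsilon$ is at most $C/\epsilon$, as we now check.

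Monotone functions with values in $[-1,1]$ satisfy this bound in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Viewed as a step function on $(0,1)$, a member of $\mathcal F$ obeys $|x(u)|\le\min(u,1-u)^{-1/4}$. On a dyadic interval at distance $2^{-i}$ from an endpoint, radius $c\epsilon2^{-i/8}$ therefore costs entropy at most $C2^{i/4}2^{-i/2}2^{i/8}/\epsilon$. Sum over $i$.

*Impossibility.* There is a family $\mathcal S$ of at least $(p/4q)^{q/2}$ sets of size $q$ with pairwise intersections smaller than $q/2$ (Foucart and Rauhut, 2013, Lemma 10.12). Thus $\log|\mathcal S|\ge cN$. Cover $\mathcal F$ by at most $|\mathcal S|^{1/8}$ balls of radius $C/N$. For every $X\in\mathcal X$ and $S\in\mathcal S$, the average $X\mathbf 1_S/q$ lies in $\mathcal F$.

Two distinct sets $S,S'$ have their averages in one ball. For $\delta=\mathbf 1_S-\mathbf 1_{S'}$,

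$$\|X^c\delta\|_n\le Cq/N,\qquad \|\delta_{S^c}\|_1=\|\delta_S\|_1\ge q/2 .$$

Hence $\phi^2(X,S)\le Cq/N^2$, the upper bound in (a).

Next take $\alpha=0$ and $\beta=b\mathbf 1_S$, with $S$ uniform on $\mathcal S$. Compare the law of $Y$ given $(X,S)$ with the uniform mixture of the laws $N(qb\,x,\sigma^2I)$, where $x$ ranges over the centers of the cover. This gives

$$I(S;Y\mid X)\le\tfrac18\log|\mathcal S|+\frac{Cnq^2b^2}{\sigma^2N^2}\le\tfrac14\log|\mathcal S|$$

whenever $b^2\le c\sigma^2N^3/(nq^2)$. By Fano's inequality, $S$ is recovered with probability at most $1/2$. This proves the first half of (c). The vectors $b\mathbf 1_S$ are at least $qb$ apart in $\ell_1$, so the largest such $b$ gives the lower bound in (b).

*Staircase designs.* Let $\Phi$ be a $D\times p$ zero-one matrix with $d$ ones per column, where $D\le CN$. Split the $n$ rows into consecutive blocks $0,\dots,D$, each of size at least $n/(2D+2)$. On block $i$ set

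$$X_{kj}=d^{-1}\sum_{l\le i}\Phi_{lj}.$$

Then $X\in\mathcal X$. The jumps of $X^c\delta$ between blocks are the entries of $\Phi\delta/d$. Hence

$$\|\Phi\delta\|_1/d\le4(D+1)\|X^c\delta\|_n .$$

*Attainment in (a) and (b).* There is such a matrix $\Phi$ for which

$$\|\delta_S\|_1\le\tfrac18\|\delta\|_1+\tfrac9{8d}\|\Phi\delta\|_1\qquad\text{for all }\delta\text{ and }|S|\le q .$$

One takes the adjacency matrix of a $(2q,1/18)$-expander (Berinde et al., 2008, Proposition 6; Foucart and Rauhut, 2013, Theorem 13.11). Thus

$$\|\delta_S\|_1\le\tfrac18\|\delta\|_1+CN\|X^c\delta\|_n. \tag{A.9}$$

On the cone defining $\phi$ we have $\|\delta\|_1\le4\|\delta_S\|_1$. So $\phi^2(X,S)\ge cq/N^2$, which completes (a).

Let $\hat\beta$ minimize $\|Y^c-X^c\beta\|^2+2\lambda\|\beta\|_1$, where $Y^c$ is the centered response and $\lambda=\sigma\sqrt{n/N}$. Let $\delta=\hat\beta-\beta$, let $S$ be the support of $\beta$, and let $\Pi$ project onto the range of $X^c$. This range has dimension at most $D$. Comparing the objective at $\hat\beta$ and $\beta$, and then using (A.9),

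$$\begin{aligned}\|X^c\delta\|^2&\le2\sigma\|\Pi\varepsilon\|\,\|X^c\delta\|+2\lambda\big(2\|\delta_S\|_1-\|\delta\|_1\big)\\&\le2\sigma\big(\|\Pi\varepsilon\|+C\sqrt N\big)\|X^c\delta\|-\tfrac32\lambda\|\delta\|_1 .\end{aligned}$$

Therefore $\tfrac32\lambda\|\delta\|_1\le\sigma^2(\|\Pi\varepsilon\|+C\sqrt N)^2$. Taking expectations gives $\mathbb E\|\delta\|_1\le C\sigma N^{3/2}/\sqrt n$.

*Attainment in (c).* Let $d=\lceil64\log p\rceil$, and let $\Phi$ have $d$ groups of $8q$ rows. Give each column a single one in each group, placed uniformly and independently. Successive differences of the block means of $Y$, multiplied by $d$, form a vector $\Phi\beta+\nu$. The noise $\nu$ is centered normal and independent of $\Phi$. Its covariance is at most $s^2I$, where

$$s^2=8\sigma^2d^2(D+1)/n\le C\sigma^2q\log^3p/n .$$

Fix $j$ and consider its $d$ rows. Each is shared with another active column with probability at most $1/8$, independently across groups. By Hoeffding's inequality, fewer than $d/4$ are shared, except with probability at most $p^{-2}$.

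By Gaussian concentration, $\nu$ has squared norm at most $4ds^2$ on these rows, except with probability at most $e^{-d/2}\le p^{-2}$. In that case fewer than $d/4$ of them have $|\nu_i|>4s$. So the median of the $d$ entries is within $4s$ of $\beta_j$.

This holds for all $j$ with probability at least $1-2/p$. If $b>8s$, thresholding the medians at $b/2$ recovers every sign. ∎
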